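\documentclass[a4paper,UKenglish]{lipics-v2016}

\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{tikz}

\newcommand{\aVal}{\mathbf{aVal}}
\newcommand{\cVal}{\mathbf{cVal}}
\newcommand{\acVal}{\mathbf{acVal}}
\newcommand{\En}{\mathsf{En}}
\newcommand{\Pk}{\mathsf{Pk}}
\newcommand{\TP}{\mathsf{TP}}
\newcommand{\AvE}{\mathsf{AE}}
\newcommand{\G}{\texttt{G}}
\newcommand{\X}{\texttt{X}}
\newcommand{\bad}{\mathsf{bad}}
\newcommand{\inc}{\mathsf{inc}}
\newcommand{\dec}{\mathsf{dec}}
\newcommand{\zero}{\mathsf{zero}}
\newcommand{\Pos}{\mathsf{Pos}}
\newcommand{\Zero}{\mathsf{Zero}}
\newcommand{\vinit}{v_{\mathsf{init}}}
\newcommand{\PSpace}{\textsf{PSPACE}}

\title{Admissibility with Accumulated Weights: A Trichotomy for Safety Model Checking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Admissibility with Accumulated Weights}
\authorrunning{}
\Copyright{}

\begin{document}

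\maketitle

\begin{abstract}
\emph{Model checking under admissibility} is known to be decidable in turn-based multiplayer graph games for six classical measures: infimum, supremum, limit inferior, limit superior, and the two mean payoffs. We apply the same six measures to the \emph{running sums} of the weights. Admissible strategies still exist and obey the same value-based characterization, but model checking of safety LTL formulas now splits into three cases. For the infimum (energy) it is undecidable, already with two players. For the supremum (peak) it is Ackermann-complete when the number of players is part of the input. For the other four measures (total payoff and average energy) it is \PSpace-complete. The first two lower bounds hold for a fixed invariant. We also show that assume-admissible synthesis is undecidable for energy and for peak, with two players and a fixed invariant.
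\end{abstract}

\section{Introduction}

A system whose components have objectives of their own is often correct only because those components behave rationally. \emph{Admissibility} is one of the weakest assumptions of this kind. It requires that no player use a strategy for which he has a replacement that is never worse and sometimes better. A player can meet this requirement without coordinating with the others and without knowing their payoffs.

Berwanger~\cite{berwanger} developed the notion for infinite games with Boolean objectives, and two algorithmic problems grew out of his work. \emph{Model checking under admissibility}~\cite{BRS14} asks whether all profiles of admissible strategies satisfy a specification. \emph{Assume-admissible synthesis}~\cite{BRS17} asks for an admissible strategy that enforces a specification against all admissible strategies of the other players.

Brenguier, P\'erez, Raskin and Sankur~\cite{BPRS} extended this theory to quantitative games. Their characterizations of admissible strategies and of their outcomes apply to any payoff function whose worst-case and cooperative optima are attained. Their algorithms concern six measures of the sequence of edge weights. Model checking is decidable for $\mathsf{Inf}$, $\mathsf{Sup}$, $\mathsf{LimInf}$, $\mathsf{LimSup}$ and the two mean payoffs, and synthesis is decidable for the first four. All six measures are prefix-independent, or become so after a finite extension of the graph.

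Here we ask how far the algorithms can follow the characterizations. When weights are gains and losses of a resource, one measures the level of the resource, that is, the running sum. The six measures then become the \emph{energy} payoff (minus the initial credit that the outcome needs), the \emph{peak} payoff, two \emph{total payoffs} and two \emph{average energies}. Each has positional optimal strategies and computable values, so the characterizations apply to all of them. In zero-sum games, energy and peak are even the same payoff seen from opposite sides.

\subparagraph{Main contributions.}
We consider turn-based games with pure strategies, and specifications that do not mention payoffs.

\begin{theorem}\label{thm:main}
Model checking of safety LTL formulas under admissibility is
\begin{enumerate}
\item undecidable for energy, already with two players;
\item Ackermann-complete for peak, with the number of players part of the input;
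\item \PSpace-complete for total payoff and average energy, in both their variants.
\end{enumerate}
Assume-admissible synthesis is undecidable for energy and for peak, already with two players. All lower bounds for energy and peak hold for the formula $\G\,\lnot\bad$ and weights in $\{-2,\dots,2\}$.
\end{theorem}

Thus neither decidability theorem of~\cite{BPRS} extends to all payoffs with positional optimal strategies and computable values. The third item shows that unbounded sums alone are not the obstacle. The hardness comes from the distance between a running sum and its earlier extremum, which dominance is able to test.

Admissibility has since been studied for discounted sums~\cite{CPB}, for quantitative reachability~\cite{MHL}, and for chains of strategies~\cite{chains}. To our knowledge, the two problems above have not been considered for the measures of Thm.~\ref{thm:main}. The closest result is due to Brice, Raskin and van den Bogaard~\cite{BRB}, who prove that verification under Nash and subgame-perfect equilibria is undecidable in win/lose energy games. Their solution concepts constrain the players jointly, and their payoff has a fixed threshold for the energy level. Neither feature is available here. Boker et al.~\cite{BCHK} obtain undecidability from formulas that test sums, which ours cannot do.

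Our counters stay at zero when decremented at zero. This is the \emph{monus semantics} of Baumann, Madnani, Mazowiecki and Zetzsche~\cite{monus}. We use their insight that a non-zero final configuration can certify that no decrement was lost. What is new here is the implementation of counter tests by dominance, together with the two upper bounds, which limit what dominance can test.

\subparagraph{Example.}
Consider Fig.~\ref{fig:example} with the energy payoff. Suppose that the running sum of Player~1 is $s$ and that its lowest value so far is $m$, so that his payoff will be at most $m$. At $u$ he can pay $2$ and stop, or let his opponent decide whether to ruin him. If $s-m\ge2$, paying does not affect his payoff, and going to $u'$ is dominated. If $s-m\le1$, going to $u'$ is his only chance of obtaining $m$, and it is admissible. At $y$, paying $1$ is admissible exactly when $s-m\ge1$. Admissible moves therefore reveal both upper and lower bounds on $s-m$.

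\begin{figure}[ht]
\centering
\begin{tikzpicture}[->,>=stealth,
 sq/.style={draw,rectangle,minimum size=6mm},
 ci/.style={draw,circle,minimum size=6mm,inner sep=1pt}]
\node (a) at (-1.4,0) {$-2$};
\node[sq] (u) at (0,0) {$u$};
\node[ci] (v) at (1.4,0) {$u'$};
\node (b) at (2.8,0.45) {$0$};
\node (c) at (2.8,-0.45) {$-\infty$};
\node (d) at (4.8,0) {$0$};
\node[sq] (y) at (6.2,0) {$y$};
\node (e) at (7.6,0) {$-1$};
\path (u) edge (a) (u) edge (v) (v) edge (b) (v) edge (c) (y) edge (d) (y) edge (e);
\end{tikzpicture}
\caption{Two tests for Player~1, who owns the squares. A leaf adds its label to his sum and ends the game.}
\label{fig:example}
\end{figure}

\subparagraph{Structure of the paper.}
Sec.~\ref{sec:prelim} fixes notation and recalls the results we use. Sec.~\ref{sec:hist} describes the histories compatible with admissible strategies. We prove the lower bounds for model checking in Sec.~\ref{sec:lower} and the upper bounds in Sec.~\ref{sec:upper}. Synthesis is treated in Sec.~\ref{sec:synth}.

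\section{Preliminaries}\label{sec:prelim}

A \emph{game} has a finite set $P$ of players, a finite directed graph $(V,E)$ without dead ends, a partition $(V_i)_{i\in P}$ of $V$, an initial vertex $\vinit$, and weight functions $w_i:E\to\mathbb Z$ written in binary. Edges are labelled with sets of atomic propositions. An \emph{outcome} is an infinite path and a \emph{history} is a finite one. For a history $h=v_0\cdots v_n$ we write $h_k=v_0\cdots v_k$. A \emph{strategy} of player $i$ chooses a successor after each history that ends in $V_i$. A path is \emph{compatible} with a strategy if it follows these choices.

\subparagraph{Accumulated measures.}
Fix a player $i$; we omit this index when it is clear. Along a path, let $s_k$ be the sum of his first $k$ weights, with $s_0=0$. We consider the payoffs
\begin{align*}
\En&=\inf_{k\ge0}s_k, & \underline{\TP}&=\liminf_k s_k, & \underline{\AvE}&=\liminf_k\tfrac1k(s_1+\dots+s_k),\\
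\Pk&=\sup_{k\ge0}s_k, & \overline{\TP}&=\limsup_k s_k, & \overline{\AvE}&=\limsup_k\tfrac1k(s_1+\dots+s_k).
\end{align*}
In a given game every player maximizes the same measure of his own weights. Payoffs may be $\pm\infty$. Only their order matters, so applying $\arctan$ gives real payoffs as in~\cite{BPRS}.

Suppose a history has final sum $s$, least sum $m$ and greatest sum $M$, and is continued by an outcome $\rho$ from its last vertex. The resulting payoff is
\begin{equation}\label{eq:concat}
\min(m,s+\En(\rho)),\qquad \max(M,s+\Pk(\rho)),\qquad\text{or}\qquad s+f(\rho),
\end{equation}
where $f$ is any of the four other measures. We call those four \emph{additive}.

\subparagraph{Dominance and values.}
A strategy $\sigma'$ \emph{dominates} $\sigma$ if, from $\vinit$, it yields at least the same payoff against every profile of the other players, and a greater payoff against some profile. A strategy is \emph{admissible} if it is not dominated. If $h$ is compatible with $\sigma$ and another way of playing from $h$ is never worse and sometimes better, then switching to it at $h$ dominates $\sigma$.

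Let $\aVal(h,\sigma)$ and $\cVal(h,\sigma)$ be the infimum and the supremum of the payoffs of the outcomes that extend $h$ and follow $\sigma$ after $h$. Their suprema over $\sigma$ are the \emph{antagonistic value} $\aVal(h)$ and the \emph{cooperative value} $\cVal(h)$. A strategy is \emph{worst-case optimal} at $h$ if $\aVal(h,\sigma)=\aVal(h)$. The supremum of $\cVal(h,\sigma)$ over these strategies is $\acVal(h)$. For the one-vertex history $v$ we write
\[
a(v)=\aVal(v),\qquad b(v)=\acVal(v),\qquad c(v)=\cVal(v).
\]

For each of the six measures, both players of a zero-sum game have positional optimal strategies from every vertex. See~\cite{CdAHS,BFLMS} for energy, \cite{GZ} for total payoff and~\cite{AE} for average energy; peak and the remaining variants follow by negating the weights and exchanging the players. This includes games in which one player owns every vertex. By~\eqref{eq:concat}, every history $h$ therefore has a worst-case optimal strategy and an extension with payoff $\cVal(h)$.

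It also follows that $a(v)$ and $c(v)$ are payoffs of simple lassos, and can be computed in polynomial space by enumerating positional strategies. Their finite values are integers, provided that for average energy we first multiply all weights by $|V|!$. Let $W\ge1$ then bound the absolute weights, and put $K=(|V|+1)W$. All weights, and all finite numbers of the form $a(v)$, $c(v)$ or $w(u,v)+c(v)$, lie in $[-K,K]$.

\begin{theorem}[{\cite[Sec.~4]{BPRS}}]\label{thm:bprs}
Suppose that a worst-case optimal strategy exists at every history. A strategy $\sigma$ of player $i$ is admissible if, and only if, every history $h$ from $\vinit$ that is compatible with $\sigma$ and ends in $V_i$ satisfies
\begin{align}
&\cVal(h,\sigma)>\aVal(h),\label{eq:one}\\
\text{or}\quad&\aVal(h,\sigma)=\cVal(h,\sigma)=\aVal(h)=\acVal(h).\label{eq:two}
\end{align}
\end{theorem}
Note that~\eqref{eq:two} holds whenever $\sigma$ guarantees the payoff $\cVal(h)$ from $h$.

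\subparagraph{Decision problems.}
Given a game and an LTL formula $\varphi$, \emph{model checking under admissibility} asks whether the outcome of every profile of admissible strategies satisfies $\varphi$. \emph{Assume-admissible synthesis} asks whether player~1 has an admissible strategy whose outcomes against all admissible strategies of the others satisfy $\varphi$.

A \emph{safety formula} is built from propositions and their negations with $\land$, $\lor$, $\X$, $\G$ and weak until. For such a formula there is a nondeterministic finite automaton $\mathcal A_\varphi$ with $2^{O(|\varphi|)}$ states, which can be explored in polynomial space, such that an outcome violates $\varphi$ exactly when one of its prefixes is accepted~\cite{KV}.

\subparagraph{Counter machines.}
A \emph{counter machine} has finitely many states, among them an initial state $p_0$ and a final state $p_f\ne p_0$ without outgoing transitions. It has $d$ counters over $\mathbb N$. Each transition carries an operation $\inc_i$, $\dec_i$ or $\zero_i$. The last two are enabled when counter $i$ is positive and zero, respectively. The machine \emph{accepts} if it has a run from $(p_0,\mathbf0)$ to $(p_f,\mathbf0)$. Acceptance is undecidable for $d=2$~\cite{minsky}. A machine without zero tests is a \emph{VASS}. Acceptance of VASS, with $d$ part of the input, is Ackermann-complete~\cite{LS,CO,leroux}. This complexity class is closed under complement and under primitive recursive reductions~\cite{schmitz}.

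\section{Characterization of the Histories of Admissible Strategies}\label{sec:hist}

Call a history from $\vinit$ \emph{$i$-admissible} if it is compatible with some admissible strategy of player $i$. The players choose their strategies independently. Hence a safety formula $\varphi$ fails under admissibility if, and only if, $\mathcal A_\varphi$ accepts a history that is $i$-admissible for every $i$. In this section we adapt the description of outcomes in~\cite[Sec.~5]{BPRS} to finite histories.

Fix a player $i$ and a history $h=v_0\cdots v_n$ from $\vinit$. A position $k$ is \emph{owned} if $v_k\in V_i$. The \emph{exits after $k$} are $h$ itself and the histories $h_jv'$ where $k\le j<n$, the position $j$ is not owned, and $v'\ne v_{j+1}$. Let $B_k$ be the greatest cooperative value of an exit after $k$. This is the best that the player can hope for at $h_k$ if he intends to follow $h$. A position $\ell$ is \emph{settled} if
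\[
\acVal(h_\ell)=\aVal(h_\ell)\le\aVal(h_j)\qquad\text{for all }\ell\le j\le n.
\]

\begin{lemma}\label{lem:settled}
\begin{enumerate}
\item Let $g$ be any history and $q=\aVal(g)$. Then $\acVal(g)>q$ if, and only if, some outcome extending $g$ has payoff greater than $q$ and all its prefixes extending $g$ have antagonistic value at least $q$.
\item If $\ell$ is settled, then $\aVal(h_j)=\acVal(h_j)=\aVal(h_\ell)$ for all $\ell\le j\le n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Along an outcome of a strategy that guarantees $q$, the antagonistic value stays at least $q$. This gives one direction of the first item. For the other, follow the given outcome and switch to a worst-case optimal strategy when another player leaves it. Moves of other players do not decrease the antagonistic value, so this strategy guarantees $q$.

For the second item, let $q=\aVal(h_\ell)$. If $\acVal(h_j)>q$, some strategy that is worst-case optimal at $h_j$ has an outcome with payoff above $q$. The antagonistic value is at least $q$ along this outcome from $h_\ell$ on, contradicting the first item. So $q\le\aVal(h_j)\le\acVal(h_j)\le q$.
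\end{proof}

\begin{lemma}\label{lem:hist}
The history $h$ is $i$-admissible if, and only if, there is a position $\ell$, either settled or equal to $n$, such that $B_k>\aVal(h_k)$ for every owned $k<\ell$.
\end{lemma}
\begin{proof}
\fbox{$\Rightarrow$} Let $\sigma$ be admissible and compatible with $h$. Then $\cVal(h_k,\sigma)\le B_k$ for all $k$. Let $\ell$ be the first owned position below $n$ with $B_\ell\le\aVal(h_\ell)$, or $n$ if there is none. In the former case~\eqref{eq:two} holds at $h_\ell$. For $j\ge\ell$ we get $\aVal(h_j)\ge\aVal(h_j,\sigma)\ge\aVal(h_\ell,\sigma)=\aVal(h_\ell)$, so $\ell$ is settled.

\fbox{$\Leftarrow$} Let $\sigma$ follow $h$, and from each exit $g$ play the strongly cooperative-optimal strategy of~\cite[Sec.~3]{BPRS}, which is defined as follows. If $\aVal(g)=\cVal(g)$, it plays a worst-case optimal strategy forever. Otherwise it follows an outcome with payoff $\cVal(g)$ until another player leaves that outcome or the two values become equal, and then starts afresh.

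At every compatible history $g'$ extending an exit we have $\cVal(g',\sigma)=\cVal(g')$, and $\sigma$ guarantees this value if $\aVal(g')=\cVal(g')$. So~\eqref{eq:one} or~\eqref{eq:two} holds at $g'$. We also have $\cVal(h_k,\sigma)=B_k$ for all $k$.

It remains to consider an owned $k<n$ with $B_k\le\aVal(h_k)=q$. Then $k\ge\ell$, and $\ell$ is settled. By Lem.~\ref{lem:settled}, $\acVal(h_k)=q$, and each exit $g$ after $k$ satisfies $q\le\aVal(g)\le\cVal(g)\le q$. Thus every outcome of $\sigma$ from $h_k$ has payoff $q$, which gives~\eqref{eq:two}. By Thm.~\ref{thm:bprs}, $\sigma$ is admissible.
\end{proof}

\section{Lower Bounds for Model Checking}\label{sec:lower}

The \emph{gap} of a player after a history is $x=s-m$ for energy and $x=M-s$ for peak. Put $\epsilon=1$ for energy and $\epsilon=-1$ for peak. An edge of weight $w$ changes the gap to $\max(0,x+\epsilon w)$.

We represent a counter value $N$ by the gap $2N+1$. The \emph{weights of a transition} are $2\epsilon$ for player $i$ if its operation is $\inc_i$, and $-2\epsilon$ for player $i$ if it is $\dec_i$. Weights that are not mentioned are always $0$. Nothing stops a player from decrementing an empty counter, but his gap remembers that he did.

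\begin{lemma}\label{lem:parity}
Let $d_1,\dots,d_n\in\{-1,0,1\}$, $x_0=1$ and $x_k=\max(0,x_{k-1}+2d_k)$. Then $x_n$ is odd if, and only if, all sums $d_1+\dots+d_k$ are non-negative. In that case $x_k=2(d_1+\dots+d_k)+1$ for all $k$.
\end{lemma}
\begin{proof}
The formula holds before the first negative sum. At that point $x_k=0$, and all later values are even.
\end{proof}

A \emph{terminal} with values $(t_i)_{i\in P}$ in $\mathbb Z\cup\{\pm\infty\}$ is an edge to a fresh vertex that has only a self-loop. A finite $t_i$ is the weight of the edge for player $i$. If $t_i=\pm\infty$, the loop has weight $\pm1$ for him. Taking the terminal gives him $\min(m,s+t_i)$ for energy and $\max(M,s+t_i)$ for peak. A \emph{terminal $t$ for $i$} has value $t$ for player $i$ and $0$ for the others.

\subparagraph{Energy.}
The left test of Fig.~\ref{fig:example} can be repeated as often as we like. The right test is needed only once per counter, to check parity at the end.

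\begin{theorem}\label{thm:energy}
Model checking $\G\,\lnot\bad$ under admissibility is undecidable in two-player energy games with weights in $\{-2,\dots,2\}$.
\end{theorem}
\begin{proof}
Take a two-counter machine. By appending two transitions, we may assume that every path to $p_f$ ends with $\zero_1$ followed by $\zero_2$. We build the following game.
\begin{itemize}
\item Player~2 owns $\vinit$, whose only edge leads to $p_0$ with weights $(1,1)$. Player~1 owns the states of the machine.
\item A transition $\delta$ from $p$ to $p'$ becomes a path $p\to\delta^2\to\delta^1\to\delta^*\to p'$, whose last edge has the weights of $\delta$. Player~1 owns $\delta^1$, and player~2 owns $\delta^2$ and $\delta^*$.
\item All vertices $\delta^2,\delta^1,\delta^*$, and all states except $p_f$, have a terminal $(-\infty,-\infty)$.
\item If the operation of $\delta$ is $\zero_i$, then $\delta^i$ also has a terminal $-2$ for $i$.
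\item The vertex $p_f$ has a terminal $(0,0)$ and an edge with weights $(-1,0)$ to a vertex $y$ of player~2. The vertex $y$ has terminals $(0,0)$ and $(0,-1)$. The latter is labelled $\bad$.
\end{itemize}
We show that a profile of admissible strategies takes the bad edge if, and only if, the machine accepts.

\fbox{$\Rightarrow$} Consider the history leading to the bad edge. Suppose it visits $\delta^i$, for a transition with operation $\zero_i$, while the gap $x_i$ is at least $2$. The terminal $-2$ then gives player $i$ the best payoff still possible, whereas moving on lets his opponent give him $-\infty$. So moving on is dominated. Hence $x_i\le1$ at every such visit, and therefore also on arrival at $p_f$.

If $x_1=0$ at $p_f$, moving to $y$ is strictly worse for player~1 than the terminal. If $x_2=0$, the bad edge is strictly worse for player~2 than its alternative. So $x_1=x_2=1$ at $p_f$. By Lem.~\ref{lem:parity}, no empty counter was decremented and the gaps always represented the counters. In particular all zero tests were correct, and the machine accepts.

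\fbox{$\Leftarrow$} Let $h$ follow an accepting run and then take the bad edge. All sums along $h$ are non-negative, so $\cVal(h)=0$ and $B_k=0$ for both players and all $k$. Once $h$ has reached $p_f$, every continuation gives both players $0$. The position of $p_f$ is therefore settled for player~1. The preceding position, which player~2 owns, is settled for player~2.

At every earlier position owned by the respective player, each available move either is a terminal that gives him $-1$ or $-\infty$, or leads to a vertex where his opponent can give him $-\infty$. So $\aVal(h_k)<0=B_k$, and Lem.~\ref{lem:hist} applies to both players.
\end{proof}

Two players are necessary for this theorem. With one player, $h$ is admissible exactly when $\cVal(h)=c(\vinit)$. This says that all $s_k$ and $s_n+c(v_n)$ are at least $c(\vinit)$, which a VASS can check.

\subparagraph{Peak.}
For peak we test each gap only at the end of the simulation.

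\begin{theorem}\label{thm:peak-hard}
Acceptance of VASS with $d$ counters reduces in polynomial time to the failure of $\G\,\lnot\bad$ under admissibility, in peak games with $d+1$ players and weights in $\{-2,\dots,2\}$.
\end{theorem}
\begin{proof}
The players are $0,\dots,d$. All weights of player~0 are zero, so all his strategies are admissible. He owns every vertex unless stated otherwise. The edge from $\vinit$ to $p_0$ has weight $-1$ for players $1,\dots,d$. Each transition becomes a path of length two carrying its weights, and each state has a terminal with all values $0$.

From $p_f$ an edge leads to $u_1$. For $1\le i\le d$ we add four vertices.
\begin{itemize}
\item At $u_i$, player $i$ moves to $r_i$ or to $u_i'$.
\item At $r_i$, player~0 chooses a terminal $0$ for $i$ or a terminal $+\infty$ for $i$.
\item At $u_i'$, player~0 chooses a terminal $2$ for $i$ or moves to $y_i$.
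\item At $y_i$, player $i$ chooses a terminal $1$ for $i$ or moves to $u_{i+1}$.
\end{itemize}
The vertex $u_{d+1}$ has only a self-loop, and the edge entering it is labelled $\bad$.

Let $h$ end with the bad edge. Let $s$, $M$ and $x=M-s$ be the sum, greatest sum and gap of player $i\ge1$ at $p_f$. They do not change along the rest of $h$. We claim that $h$ is $i$-admissible if, and only if, $x=1$.

If $x=0$, the terminal at $y_i$ gives $M+1$ while moving on gives $M$, so moving on is dominated. If $x\ge2$, every outcome through $u_i'$ gives $M$, while those through $r_i$ give $M$ or $+\infty$. So moving to $u_i'$ is dominated. If $x=1$, every outcome through $y_i$ gives $M$, so the position of $y_i$ is settled. The only earlier owned position $k$ is that of $u_i$, where $\aVal(h_k)=M$ and $B_k=M+1$. Lem.~\ref{lem:hist} proves the claim.

By Lem.~\ref{lem:parity}, all gaps equal $1$ at $p_f$ exactly when the chosen transitions form an accepting run.
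\end{proof}

\section{Matching Upper Bounds}\label{sec:upper}

We first put Lem.~\ref{lem:hist} in numerical form. Fix a player and a history $h=v_0\cdots v_n$. Let $g_n=c(v_n)$. For $j<n$ let $g_j=-\infty$ if $j$ is owned, and otherwise
\[
g_j=\max\{w(v_j,v')+c(v') : (v_j,v')\in E,\ v'\ne v_{j+1}\},\qquad\text{with }\max\emptyset=-\infty .
\]
For $j<n$ this number depends only on the edge $(v_j,v_{j+1})$. An edge $(u,u')$ is \emph{tight} if $w(u,u')+a(u')=a(u)$, and \emph{improving} if $w(u,u')+a(u')>a(u)$.

\begin{lemma}\label{lem:b}
For peak and for the additive measures, one can decide in polynomial space whether $b(v)>a(v)$.
\end{lemma}
\begin{proof}
If $a(v)=+\infty$ the answer is no, and if $a(v)=-\infty$ then $b(v)=c(v)$. Let $q=a(v)$ be finite. We use the first item of Lem.~\ref{lem:settled}. Along a path of tight edges from $v$ the antagonistic value stays $q$. If such a path reaches an improving edge, the value rises above $q$, and continuing with a worst-case optimal strategy shows that $b(v)>q$. Suppose now that no tight path from $v$ reaches an improving edge.

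For an additive measure, the first non-tight edge lowers the antagonistic value. So $b(v)>q$ exactly when some infinite tight path from $v$ has payoff above $q$. This is a one-player game.

For peak we have $a\ge0$. The sums along a tight path are thus at most $q$, and they equal $q$ exactly at the vertices with $a=0$. An outcome with payoff above $q$ must use a non-tight edge, and the first such edge lowers the antagonistic value unless the sum has already reached $q$. Once it has, the value never falls below $q$. So $b(v)>q$ exactly when a tight path from $v$ reaches a vertex $u$ with $a(u)=0<c(u)$.
\end{proof}

\subsection{The Peak Measure}

Lem.~\ref{lem:hist} asks for a good exit after each owned position, and these comparisons might simulate unboundedly many zero tests. We show that $K+1$ exits serve all positions, however long the history is.

\begin{theorem}\label{thm:peak-easy}
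For peak games, failure of a safety formula under admissibility reduces in elementary time to acceptance of VASS.
\end{theorem}
\begin{proof}
We let VASS read histories, by labelling some of their transitions with edges of the game. The sets of histories accepted in this way include the regular ones. They are closed under union, under intersection, and under guessing marks on positions. It suffices to construct a VASS for the $i$-admissible histories of one player $i$.

A VASS can check a linear equation between guessed natural numbers and the sums at marked positions. It collects the positive and negative terms in two counters and finally decrements both together. It can therefore check linear inequalities as well.

It can also check a \emph{ceiling condition}
\begin{equation}\label{eq:ceiling}
s_t+\alpha_t\le s_j+\beta\qquad\text{for all }t\le k,
\end{equation}
where $k\le j$ are marked, $\beta$ is a constant, and $\alpha_t\in\{0,\dots,K\}$ is known to the finite control at position $t$. To do so, it guesses $Z\ge0$ and checks $Z=s_j+\beta$ as above. Another counter holds $Z-s_t$ up to position $k$, and at each position $\alpha_t$ is subtracted from it and added back. After position $k$ this counter is emptied.

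We guess the position $\ell$ of Lem.~\ref{lem:hist} and express the two conditions of that lemma in these terms. Write $M_k=\max_{t\le k}s_t$, so that $\aVal(h_k)=\max(M_k,s_k+a(v_k))$.

\subparagraph{Positions before $\ell$.}
Put $o_j=s_j+\max(0,g_j)$ and $C_k=\max_{j\ge k}o_j$. By~\eqref{eq:concat} we have $B_k=\max(M_k,C_k)$. So $B_k>\aVal(h_k)$ is equivalent to
\begin{equation}\label{eq:peak}
C_k>M_k\qquad\text{and}\qquad C_k>s_k+a(v_k).
\end{equation}
Suppose that~\eqref{eq:peak} holds at all owned $k<\ell$, and that there is such a position. Let $k^*$ be the last one. Every finite $o_j$ with $j<k^*$ satisfies $o_j\le M_{k^*}+K<C_{k^*}+K$. Hence the non-increasing sequence $C_0,\dots,C_{k^*}$ takes its values in $\{C_{k^*},\dots,C_{k^*}+K-1\}\cup\{+\infty\}$.

Group the owned positions below $\ell$ by their value of $C_k$. This gives positions $k_1<\dots<k_R=k^*$ with $R\le K+1$, the last of each group, and positions $j_r\ge k_r$ with $o_{j_r}=C_{k_r}$. With $k_0=-1$, we have for each $r$
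\begin{equation}\label{eq:groups}
s_t<o_{j_r}\ \text{ for all }t\le k_r,\qquad s_t+a(v_t)<o_{j_r}\ \text{ for all owned }t\in(k_{r-1},k_r].
\end{equation}
Conversely, any positions $k_1<\dots<k_R=k^*$ and $j_r\ge k_r$ that satisfy~\eqref{eq:groups} imply~\eqref{eq:peak} at all owned $k<\ell$.

We guess these positions and the numbers $g_{j_r}$. Condition~\eqref{eq:groups} requires $a(v_t)<+\infty$ at the owned positions concerned, which is a regular condition. If $g_{j_r}=+\infty$ it requires nothing more. Otherwise the rest is a ceiling condition, with $\alpha_t=a(v_t)$ at those positions, $\alpha_t=0$ elsewhere, and $\beta=\max(0,g_{j_r})-1$.

\subparagraph{The position $\ell$.}
If $\ell<n$ we must check that $\ell$ is settled. Let $v=v_\ell$ and $x=M_\ell-s_\ell$. There are three cases.
\begin{enumerate}
\item $a(v)=+\infty$. Then $\ell$ is settled exactly when $a(v_j)=+\infty$ for all $j\ge\ell$. This is regular.
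\item $a(v)\le x$. Then $\aVal(h_\ell)=M_\ell$, every strategy is worst-case optimal, and the antagonistic value never falls below $M_\ell$. So $\ell$ is settled exactly when $c(v)\le x$. This inequality implies $a(v)\le x$, and it says that $s_t-s_\ell\ge c(v)$ for some $t\le\ell$.
\item $x<a(v)<+\infty$. The first inequality is a ceiling condition. Here $q=\aVal(h_\ell)=s_\ell+a(v)$ exceeds $M_\ell$, so $\acVal(h_\ell)=s_\ell+b(v)$. By Lem.~\ref{lem:settled}, $\ell$ is settled exactly when $b(v)=a(v)$ and the antagonistic value stays equal to $q$. Until the sum reaches $q$, this forces tight edges. Afterwards the value is automatically at least $q$, which is all that being settled requires. So the condition is that $b(v)=a(v)$ and that the edges after $\ell$ are tight until $h$ ends or meets a vertex with $a=0$. This is regular, and effective by Lem.~\ref{lem:b}.
\end{enumerate}

We have used $O(K)$ marks and conditions per player. Their product with $\mathcal A_\varphi$ is a VASS of at most doubly exponential size.
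\end{proof}

\subsection{Additive Measures}

For an additive measure, $\aVal(h_k)=s_k+a(v_k)$ and $B_k=s_k+z_k$, where
\begin{equation}\label{eq:z}
z_n=c(v_n),\qquad z_k=\max\bigl(g_k,\ w(v_k,v_{k+1})+z_{k+1}\bigr).
\end{equation}
Note that $z_k\le c(v_k)$. By Lems.~\ref{lem:settled} and~\ref{lem:hist}, $h$ is $i$-admissible exactly when some position $\ell$ satisfies the following conditions.
\begin{description}
\item[(S)] Either $\ell=n$, or $b(v_\ell)=a(v_\ell)$ and all edges after $\ell$ are tight.
\item[(C)] $z_k>a(v_k)$ for every owned $k<\ell$.
\end{description}
Each player thus has an unbounded integer counter $z$, with tests. However, we will see that each cycle of a history is useful to the counter of at most one player.

\begin{theorem}\label{thm:additive}
For $\underline{\TP}$, $\overline{\TP}$, $\underline{\AvE}$ and $\overline{\AvE}$, model checking of safety formulas under admissibility is \PSpace-complete.
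\end{theorem}

A \emph{witness} consists of a history $h$ from $\vinit$, an accepting run of $\mathcal A_\varphi$ on $h$, and for each player a position $\ell$ satisfying (S) and (C). Fix a witness. For each player, let $\theta$ be the first position $k$ at which both $c(v_k)$ and $g_k$ are finite, or $n+1$ if there is none. The \emph{type} of a position $k$ consists of $v_k$, the state of $\mathcal A_\varphi$, and for each player:
\begin{itemize}
\item the results ($<$, $=$ or $>$) of comparing $k$ with $\ell$ and with $\theta$;
\item whether $z_k$ is $-\infty$, finite or $+\infty$;
\item the number $\min(c(v_k)-z_k,\,2K+1)$, if $z_k$ and $c(v_k)$ are both finite.
\end{itemize}
There are at most $S=|V|\cdot|\mathcal A_\varphi|\cdot(9(2K+5))^{|P|}$ types.

A player is \emph{active} at $k$ if $c(v_k)=+\infty$ and $z_k$ is finite. This depends only on the type of $k$. The positions with $c(v_k)=+\infty$ form an initial segment, so do those with $z_k=+\infty$, and those with $z_k=-\infty$ form a final segment. Hence each player is active on an interval. If it is non-empty, then $z_k=+\infty$ before it.

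Let $\mu<\nu$ have the same type. \emph{Cutting} the witness deletes the cycle between these positions and identifies them. This preserves the accepting run. No position $\ell$ or $\theta$ lies in $[\mu,\nu]$, so it also preserves (S). The values $z_k$ for $k\ge\nu$ are unchanged. Those for $k<\mu$ are recomputed by~\eqref{eq:z} from $z_\nu$ in place of $z_\mu$. In particular, (C) is preserved for every player with $z_\nu\ge z_\mu$.

\begin{lemma}\label{lem:cut}
Let $\mu<\nu$ have the same type. At most one player is active at $\mu$, and cutting preserves \textup{(C)} for every player who is not active at $\mu$.
\end{lemma}
\begin{proof}
Suppose two players are active at $\mu$. For both, every vertex of the cycle $v_\mu\cdots v_\nu$ has $c=+\infty$. For both, $c(v_n)<+\infty$, since otherwise $z_\mu=+\infty$. So for some $k\ge\mu$ the vertex $v_k$ is on the cycle and $v_{k+1}$ is not. One of the two players does not own $v_k$. For him, a successor of $v_k$ on the cycle gives $g_k=+\infty$, and thus $z_\mu=+\infty$. This is a contradiction.

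Now take a player who is not active at $\mu$. If $z_\mu$ is infinite, then $z_\nu=z_\mu$. Otherwise $z_\mu$, $z_\nu$ and $c(v_\mu)$ are finite, and $c$ is finite on the whole cycle.

Suppose $\nu<\theta$. Then $g_k=-\infty$ for $\mu\le k<\nu$, so $z_\mu-z_\nu$ is the weight of the cycle. This weight is at most $0$ because $c(v_\mu)$ is finite. Hence $z_\nu\ge z_\mu$.

Suppose $\theta<\mu$. On $[\theta,\mu]$ both $c(v_k)$ and $z_k$ are finite, before and after the cut. The differences $e_k=c(v_k)-z_k$ satisfy
\[
e_k=\min\bigl(c(v_k)-g_k,\ \lambda_k+e_{k+1}\bigr),\qquad\lambda_k=c(v_k)-w(v_k,v_{k+1})-c(v_{k+1})\ge0 .
\]
So $\min(e_k,2K+1)$ is determined by the edge and by $\min(e_{k+1},2K+1)$. As $\mu$ and $\nu$ have the same type, the cut leaves these truncated values unchanged on $[\theta,\mu)$. They determine the tests $e_k<c(v_k)-a(v_k)$ of (C), because the right-hand side is either $+\infty$ or at most $2K$. Finally $e_\theta\le c(v_\theta)-g_\theta\le2K$, so $z_\theta$ is unchanged, and with it all earlier values.
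\end{proof}

\begin{lemma}\label{lem:short}
If there is a witness, there is one with at most $(S+1)(8S^2K)^{|P|}$ positions.
\end{lemma}
\begin{proof}
Take a shortest witness. By Lem.~\ref{lem:cut}, the positions at which no player is active have distinct types. So there are at most $S$ of them.

Let $J$ be the non-empty interval on which some player is active, and let $L$ be the number of positions after $J$. We bound $|J|$ using this player's values $z_k$. If $\mu<\nu$ in $J$ have the same type, then
\begin{equation}\label{eq:gain}
z_\mu>z_\nu,
\end{equation}
since otherwise Lem.~\ref{lem:cut} would give a shorter witness. It follows that
\begin{equation}\label{eq:drop}
z_k\ge z_{k'}-SK\qquad\text{for all }k\le k'\text{ in }J.
\end{equation}
Indeed, start at $k'$, jump to the first position in $[k,k']$ of the same type, step one position to the left, and repeat until $k$ is reached. Jumps do not decrease $z$, each step decreases it by at most $K$, and no type is left twice.

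Next, suppose that $z_{k'}>(2S+1)K$, where both $k'$ and $k'-S$ belong to $J$. By~\eqref{eq:drop}, $z_k>(S+1)K$ for all $k\le k'$ in $J$. At these positions $g_k\le K<z_k$, so the maximum in~\eqref{eq:z} is its second argument. Choose $\mu<\nu$ of the same type in $[k'-S,k']$. Then $z_\mu-z_\nu\le SK$, and cutting lowers each earlier $z_k$ by at most $SK$. These values remain above $K$ in $J$, and remain $+\infty$ before $J$. Every $a(v_k)$ tested in $J$ was below a finite $z_k$, so it is at most $K$. Thus (C) is preserved for this player, and by Lem.~\ref{lem:cut} for the others. This contradicts minimality.

At the last position of $J$, the finite value $z_k$ is at least $-K(L+1)$ by~\eqref{eq:z}. So, apart from the first $S$ positions of $J$, all values $z_k$ on $J$ lie in
\[
[\,-K(L+1)-SK,\ (2S+1)K\,].
\]
This range contains at most $6SK(L+1)$ integers. By~\eqref{eq:gain}, no two positions of $J$ have both the same type and the same value. Hence $|J|\le7S^2K(L+1)$.

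List the non-empty intervals of the players as $J_1,J_2,\dots$ in non-increasing order of their last positions. Put $N_r=1+S+|J_1|+\dots+|J_r|$. A position after $J_r$ lies in one of $J_1,\dots,J_{r-1}$ or has no active player. So $|J_r|\le7S^2KN_{r-1}$ and $N_r\le8S^2KN_{r-1}$. The bound follows.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:additive}]
The bound of Lem.~\ref{lem:short} has polynomially many bits. We guess a witness backwards, storing the current vertex, the state of $\mathcal A_\varphi$, the number of steps taken, and for each player the value $z_k$ and whether $\ell$ has been passed. Finite values satisfy $|z_k|\le K(n+1)$, and (S) can be checked by Lem.~\ref{lem:b}. So the existence of a witness is decidable in nondeterministic polynomial space, and model checking is in \PSpace.

If all weights are zero, every strategy is admissible and the problem is ordinary model checking. This is \PSpace-hard already for safety formulas: in the encoding of~\cite{SC}, the negated specification need only say that successive configurations are consistent until an accepting one occurs.
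\end{proof}

\section{Assume-Admissible Synthesis and Future Works}\label{sec:synth}

In synthesis, the opponent can challenge any step of a simulation. One test at the end of each outcome is then enough, and the difference between energy and peak disappears.

\begin{theorem}\label{thm:synth}
Assume-admissible synthesis for $\G\,\lnot\bad$ is undecidable in two-player energy games and in two-player peak games, with weights in $\{-2,\dots,2\}$.
\end{theorem}
\begin{proof}
Take a deterministic two-counter machine. Each state other than $p_f$ has either a single transition, with operation $\inc_i$, or two transitions, with operations $\zero_i$ and $\dec_i$. It is undecidable whether the run from $(p_0,0,0)$ is infinite~\cite{minsky}.

A \emph{gate} of player $i$ is a vertex where he chooses to \emph{pass} or to \emph{fail}. Either move leads to a vertex where his opponent chooses a terminal. These terminals have value $+\infty$ for the opponent. Their values for player $i$, and a condition on his gap $x$, are as follows.
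\[
\begin{array}{c|c|cc|cc}
 & & \multicolumn{2}{c|}{\text{energy}} & \multicolumn{2}{c}{\text{peak}}\\
\text{gate}&\text{condition}&\text{pass}&\text{fail}&\text{pass}&\text{fail}\\\hline
\Pos_i&x\ge2&\{-2\}&\{0\}&\{0\}&\{2\}\\
\Zero_i&x\le1&\{-\infty,0\}&\{-2\}&\{0,2\}&\{0,+\infty\}
\end{array}
\]
A \emph{break vertex} has, besides its other edges, two terminals with value $-\infty$ for its owner. One has value $-\infty$ for his opponent and the other $+\infty$.

Player~2 owns $\vinit$, whose only edge leads to $p_0$ with weights $(\epsilon,\epsilon)$. Each state is a break vertex of player~1, and each transition is a break vertex of player~2. A transition $\delta$ from $p$ to $p'$ gives edges $p\to\delta\to p'$, the second with the weights of $\delta$.

Unless $\delta$ is an increment, player~2 can also \emph{challenge} it by moving from $\delta$ to a fresh break vertex of player~1. If $\delta$ concerns counter~2, that vertex leads directly to a gate: $\Pos_2$ for $\zero_2$, and $\Zero_2$ for $\dec_2$. If $\delta$ concerns counter~1, it leads to a fresh break vertex of player~2 and then to a gate: $\Zero_1$ for $\zero_1$, and $\Pos_1$ for $\dec_1$.

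We label with $\bad$ the edges entering $p_f$, the terminals of player~1's break vertices, the failing moves of player~1, and the passing moves of player~2.

Call a strategy \emph{standard} if it takes no terminal at a break vertex other than $p_f$, and passes a gate exactly when the condition of the gate holds. We claim that standard strategies are admissible, and that an admissible strategy never passes, on a compatible history, a gate whose condition is false. We check Thm.~\ref{thm:bprs} at each kind of vertex of the player.
\begin{itemize}
\item \emph{A gate whose condition is false.} By the table, failing is never worse than passing and is sometimes better, so passing is dominated. Failing satisfies~\eqref{eq:one} at $\Zero_i$ for peak. In the other three cases it guarantees $\cVal(h)$.
\item \emph{A gate whose condition is true.} At $\Pos_i$ both moves give the same payoff. At $\Zero_i$ passing satisfies~\eqref{eq:one}, since $m>s-2=\aVal(h)$ for energy and $s+2>M=\aVal(h)$ for peak.
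\item \emph{The vertex $p_f$, a vertex just before or just after a gate of the opponent, or the end of a terminal.} A standard strategy guarantees $\cVal(h)$.
\item \emph{Any other vertex.} Each move is a terminal with value $-\infty$ for the player, or leads to a break vertex of his opponent. A standard strategy makes a move of the second kind. For energy, $\aVal(h)=-\infty<\cVal(h,\sigma)$. For peak, $\aVal(h)<+\infty=\cVal(h,\sigma)$. So~\eqref{eq:one} holds.
\end{itemize}
This proves the claim. By Lem.~\ref{lem:parity}, the gaps represent the counters as long as only enabled transitions have been executed.

Suppose the run is infinite, and let player~1 follow it with a standard strategy. After any challenge, the condition of the gate is true if the gate belongs to player~1, and false if it belongs to player~2. So no bad edge is taken against an admissible strategy.

Suppose the run is finite, and let player~1 use any admissible strategy. Let player~2 use a standard strategy that challenges exactly the disabled transitions. Then player~1 takes a terminal at a break vertex, or $p_f$ is reached, or a gate is reached after a disabled transition was chosen. In the last case, either player~1 is at a gate with a false condition and fails, or player~2 is at a gate with a true condition and passes. A bad edge is taken in every case.
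\end{proof}

Thms.~\ref{thm:energy}, \ref{thm:peak-hard}, \ref{thm:peak-easy}, \ref{thm:additive} and~\ref{thm:synth} together prove Thm.~\ref{thm:main}.

\smallskip
\noindent\textbf{Beyond safety.}
The lower bounds carry over to every logic that can express an invariant, including the logic with payoff atoms used in~\cite{BPRS}. The upper bounds are proved only for safety formulas without such atoms. For full LTL one must also control the payoffs of an infinite outcome for several players at once, and we leave this open for peak and for the additive measures. We also leave open the complexity of the peak case with a fixed number of players, and the decidability of assume-admissible synthesis for the additive measures.

\end{document}
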